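**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# Counting interrogations: The cost of learning a minimax procedure in a dominated statistical model

Adversarial training builds a statistical procedure by repeatedly interrogating it, that is, finding a distribution at which it performs badly, and then repairing it. We determine how many interrogations are needed in an arbitrary dominated model, parametric or not, when the loss is accessible only through them and other computation is free. Let $d(\varepsilon)$ be the largest number of distributions in the model such that every division of them into a null and an alternative can be tested with advantage $\varepsilon$. For any fixed finite number of actions and the hardest bounded loss, coming within $\varepsilon$ of the minimax risk takes $d(\varepsilon)$ interrogations, up to a constant rescaling of $\varepsilon$ and a factor $O(\log^5(1/\varepsilon))$. The constants do not depend on the model or the sample size. The proof decomposes every finite submodel into a linear family, a $\chi^2$-type ball, and a remainder that is small in total variation. For convex Lipschitz losses on an infinite-dimensional Hilbert ball, we find the optimal error within a factor of 45 in every dominated model without isolated points. With finitely many actions, arbitrary accuracy is attainable exactly when the model is uniformly integrable.

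## INTRODUCTION

### Motivation and background

A minimax procedure has the smallest possible worst-case risk over a statistical model. Wald viewed it as optimal play against Nature (*1*), but few of these games can be solved by hand. Luedtke, Carone, Simon, and Sofrygin (*2*) proposed solving them by training. Their nested minimax algorithm *interrogates* the current procedure, searching the model for a distribution at which its risk is nearly largest, and then improves the procedure there. Interrogation is the expensive step, since each one is a global optimization over simulation studies.

For convex risks, they proved that $K$ sufficiently accurate interrogations give an excess risk of order $K^{-1/2}\log K$. The constant depends on a dominating measure chosen by the user, and their conditions restrict the size of the model. They identified computing cost and nonparametric models as the two main obstacles to their program. Both lead to the same question: given a model, how many interrogations does the best training scheme need?

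One obstruction is evident. If the data can tell $d$ distributions apart, then the right decision at each is a separate fact that has to be learned. One would expect further obstructions, because the adversary reacts to the learner. For general function classes there are such obstructions. Thresholds on the line have Vapnik–Chervonenkis dimension one, yet no finite number of adversarial counterexamples suffices to learn them (*3*). We show that, for statistical decision problems with a fixed finite number of actions, the evident obstruction is the only one, up to constants and logarithms of the accuracy.

### Existing work on the cost of learning minimax procedures

Iterative constructions of least favorable priors go back to Nelson (*4*) and Kempthorne (*5*). The approach of (*2*) has been developed for prediction and for restricted classes of priors (*6*, *7*). Other guarantees come from online learning on Nature's side (*8*, *9*). The number of rounds in (*8*) is polynomial in the dimension of the parameter, but each round computes a Bayes procedure and so uses the loss at many distributions. We count the distributions at which the loss is examined.

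Learning by interrogation is a form of convex optimization with an oracle (*10*). Fat-shattering dimensions give lower bounds for such problems, and sequential complexities give upper bounds (*11*). For cubes and related domains, adaptive gradient methods (*12*, *13*) are known to be optimal in online and stochastic optimization (*14*). These results concern regret or Rademacher averages, so they cannot detect convergence faster than $K^{-1/2}$. The number of interrogations can be far smaller than they suggest. Determining it requires comparing the ordinary and sequential (*15*) fat-shattering dimensions at each scale separately. To our knowledge, no such comparison was available for the class of all tests in a general model.

Our proofs borrow several ideas. The hidden-sign lower bound is due to Nemirovski and Yudin (*10*). Random walks that freeze coordinates come from discrepancy theory (*16*), and our count of shattered sets follows (*17*, *18*). We use a version of Lewis's change of density (*19*). Cutting through the mean of a log-concave distribution is also an established device (*20*). Our last theorem rests on Le Cam's principle that a few additional observations carry little information (*21*, *22*).

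### Contributions and organization of this article

Theorem 1 gives nearly matching bounds on the number of interrogations in every dominated model, for bounded affine losses on a finite-dimensional action set. Its main ingredient is Theorem 2, a structure theorem for statistical models. Theorem 3 treats the function-valued decisions considered in (*2*) under convex Lipschitz losses. We then characterize the models in which learning is possible and evaluate the cost in a parametric and a nonparametric example. Theorem 4 shows that, for independent observations from a model of finite Hellinger doubling dimension, the cost becomes independent of the sample size if training takes place after part of the data has been seen. Materials and Methods contains the algorithms and proofs.

### Procedures, interrogations, and learners

The entire dataset $X$ is drawn from a distribution $P$ in a model $\mathcal P$. We assume throughout that each $P$ has a density $p$ with respect to a common $\sigma$-finite measure, and unmarked integrals are taken against that measure. We write $Pf=\int fp$.

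A procedure $T$ is a measurable map from datasets to a convex action set $\mathcal A$. Given a loss $L$, its risk and maximal risk are

$$\mathcal R(T,P)=\int L(T(x),P)\,p(x),\qquad \mathcal R^\star(T)=\sup_{P\in\mathcal P}\mathcal R(T,P).$$

Its excess risk is $\mathcal R^\star(T)-\inf_{T'}\mathcal R^\star(T')$. The quantity of scientific interest enters through the dependence of $L$ on $P$. We consider two classes of problems.

**A1)** $\mathcal A$ is a compact convex set of dimension $m\ge1$, and each $L(\cdot,P)$ is affine with values in $[0,1]$.

**A2)** $\mathcal A$ is the unit ball of an infinite-dimensional separable Hilbert space. Each $L(\cdot,P)$ is convex, Gâteaux differentiable, and 1-Lipschitz on that space, and $\sup_P|L(0,P)|<\infty$.

Condition A1 covers every problem with $m+1$ actions and losses in $[0,1]$, with $\mathcal A$ the simplex of randomized actions. Testing is the case $m=1$. It also covers estimation of a summary $S(P)\in[-1,1]$ under the loss $(a-S(P))^2/4$, with $\mathcal A$ the convex hull of $\{(a,a^2):|a|\le1\}$.

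An *interrogation* of $T$ with tolerance $\eta\ge0$ returns a distribution $P$ satisfying $\mathcal R(T,P)\ge\mathcal R^\star(T)-\eta$, together with the function $L(\cdot,P)$. An interrogation may also be restricted to a nonempty submodel, in which case the supremum is over that submodel. Evaluating the loss at a chosen distribution is a special case.

A *learner* knows $\mathcal P$ and $\mathcal A$, and obtains information about $L$ only through interrogations. It chooses these adaptively, possibly at random, and then outputs a procedure. It has *error at most $\varepsilon$* if the expected excess risk of its output is at most $\varepsilon+\eta$ for every loss in the class, every $\eta$, and every interrogator with tolerance $\eta$. We let $N(\varepsilon)$ be the least number of interrogations with which error $\varepsilon$ can be achieved under A1. The letter $C$ denotes universal constants.

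## RESULTS

### The number of interrogations needed

Call $P_1,\dots,P_j$ *$\varepsilon$-shattered* if, for every $\sigma\in\{-1,1\}^j$, there is a function $f$ with values in $[-1,1]$ such that

$$\sigma_iP_if\ge\varepsilon\qquad(i=1,\dots,j).\tag{1}$$

Equivalently, every division of these distributions into two hypotheses admits a test with maximal error probability at most $(1-\varepsilon)/2$. The *testing dimension* $d(\varepsilon)$ is the supremum of the sizes of $\varepsilon$-shattered subsets of $\mathcal P$. It is the fat-shattering dimension of the maps $P\mapsto Pf$.

**Theorem 1 (Interrogation complexity).** *For every dominated model, every action set as in A1, and $0<\varepsilon\le1/5$,*

$$\tfrac12\,d(5\varepsilon)\ \le\ N(\varepsilon)\ \le\ C\,m\,d(\varepsilon/1536)\,\log^5(1/\varepsilon).\tag{2}$$

*The upper bound is attained by a deterministic learner using only unrestricted interrogations. The lower bound holds even if all interrogations are exact.*

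The testing dimension is often exponentially large in the sample size, so it matters that no power of $\log d$ appears in Eq. 2. No smoothness, identifiability, or compactness of the model is assumed.

For real-valued estimation under squared error, the upper bound applies with $m=2$. For that particular form of loss, our argument gives the lower bound $d(3\sqrt\varepsilon)/2$ when $\varepsilon\le1/9$.

### The structure of a model with finite testing dimension

For a nonnegative integrable function $\lambda$, write $\|u\|_\lambda^2=\int u^2/\lambda$, with $0/0=0$. Three kinds of model have small testing dimension for simple reasons: those in a low-dimensional linear space, those in a small ball of this norm, and those of small diameter in total variation. The next theorem says that these three, added together, account for all cases.

**Theorem 2 (Decomposition of a model).** *Let $0<\varepsilon\le1/256$ and suppose that $d=d(\varepsilon)<\infty$. Put $r=\lceil2\log_2(1/\varepsilon)\rceil$ and $D=160\,d\,r^4$. For every finite submodel there are a function $\lambda\ge0$ with $\int\lambda\le D$ and a linear space $E$ of dimension at most $D$ such that each density in the submodel can be written as $p=u+s$, where*

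$$\|s\|_1\le256\varepsilon,\qquad \inf_{e\in E}\|u-e\|_\lambda\le256\varepsilon,\qquad \|u\|_\lambda\le3.\tag{3}$$

The bounds do not depend on the number of distributions in the submodel. The function $\lambda$ plays the role of the dominating measure in (*2*). The space $E$ collects the directions that a learner should resolve by bisection.

### Function-valued decisions

Under A2, the relevant quantity is

$$\rho_K=\sup_{P_1,\dots,P_K\in\mathcal P}\ \frac1K\int\big(p_1^2+\dots+p_K^2\big)^{1/2},\tag{4}$$

where repetitions are allowed. It does not depend on the dominating measure.

**Theorem 3 (Optimal error for convex Lipschitz losses).** *Under A2, Algorithm 2 has error at most $3\rho_K$ after $K\ge1$ interrogations. If $\mathcal P$ has no isolated points in total variation, then every learner that makes $K$ interrogations has error at least $\rho_K/15$.*

Algorithm 2 runs the adaptive gradient method of (*12*, *13*) separately at each dataset, and it needs no advance knowledge of the model. Its analysis is standard. The lower bound shows that it is optimal in each individual model without isolated points.

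### Models in which learning is possible

**Corollary 1.** *For a dominated model, the following are equivalent.*

1. *$N(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *$\rho_K\to0$.*
3. *The model is uniformly integrable, in the sense that for every $\tau>0$ there is an integrable $\lambda\ge0$ with $\sup_P\int(p-\lambda)_+\le\tau$.*

For example, the model of all densities on $[0,1]$ fails these conditions even for one observation. The next result evaluates the cost in two models that satisfy them. The second is a nonparametric version of the prediction model in (*2*).

**Corollary 2.** *Fix an action set as in A1 and $0<\varepsilon<1/5$. Suppose that the data are $n$ independent and identically distributed observations, and let $n\to\infty$.*

*(a) If each observation is $\mathrm{Normal}(\theta,I_q)$ with $\theta\in[0,1]^q$, then $N(\varepsilon)\asymp n^{q/2}$.*

*(b) Suppose that each observation is $(W,Y)$, where $W$ is uniform on $[0,1]^q$ and $Y$ is binary with conditional mean $g(W)\in[0.1,0.9]$. If $g-1/2$ ranges over a fixed Hölder ball of order $\alpha>0$, then $\log N(\varepsilon)\asymp n^{q/(2\alpha+q)}$.*

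### Training after part of the data has been seen

The preceding lower bounds concern a procedure that is trained in advance and must then handle every dataset. In finite-dimensional models, their growth with $n$ is entirely due to this requirement.

**Theorem 4 (Cost independent of sample size).** *Assume A1. Suppose that the data are $n$ independent draws from a member of a family in which every Hellinger ball can be covered by $2^q$ balls of half its radius, where $q\ge1$. For every $n$ and $0<\varepsilon\le1/2$, there is a procedure with excess risk at most $\varepsilon+\eta$ that is evaluated as follows. Part of the data is used to select a submodel, a rule is trained by at most $m(q/\varepsilon)^{Cq}$ interrogations of that submodel with tolerance $\eta$, and this rule is applied to the remaining data.*

## DISCUSSION

For a fixed finite number of actions, the cost of adversarial training is governed by a static property of the model, namely the number of distributions whose labels can be assigned freely and still be tested. The adaptivity of the adversary costs only constants and logarithms of the accuracy. Corollary 2 shows that the growth of the cost with sample size cannot be removed by a better optimizer or a better interrogator. Theorem 4 gives one way around it in parametric problems.

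The results have three limitations. First, we count interrogations and not arithmetic operations, and we do not claim that Algorithm 1 can be implemented efficiently. Second, the lower bounds concern the hardest loss for a given model. A method that uses a formula for the estimand, or a network architecture suited to it, may do much better on a particular problem. In the nonparametric model of Corollary 2, some such information is necessary to guarantee a polynomial cost. Third, we have not closed the gap between $d(3\sqrt\varepsilon)$ and $d(\varepsilon/1536)$ for real-valued estimation under squared error. We also do not know the best power of the logarithm in Eq. 2.

## MATERIALS AND METHODS

### Pseudocode for the learning algorithms

Algorithm 1 is stated for a finite model. The Euclidean space $\mathcal H_0$, the set $\mathcal V$, the map $y$, the vectors $u_P$, and the numbers $\delta$ and $J$ are defined in the proof of Theorem 1.

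**Algorithm 1. Learning under A1.**

1. Set $\Omega=\mathcal H_0$, and let $Z\sim\mathrm{Normal}(0,I/(16m))$ on $\mathcal H_0$.
2. Repeat $J$ times:
   - Let $z=\mathbb E[Z\mid Z\in\Omega]$.
   - If some procedure $T$ satisfies $\langle v,y(T)-z\rangle\le2\delta$ for all $v\in\mathcal V$, interrogate it. If the answer is $P$, with a loss of slope $w$, set $v=u_Pw$.
   - Otherwise, choose $v\in\mathcal V$ with $\langle v,z-y(T)\rangle\ge2\delta$ for all procedures $T$.
   - Cut $\Omega$ down to $\Omega\cap\{y:\langle v,y-z\rangle\le0\}$.
3. Return the interrogated procedure with the smallest reported risk.

**Algorithm 2. Learning under A2.**

1. Set $T_1=0$.
2. For $t=1,\dots,K$:
   - Interrogate $T_t$ to obtain $P_t$, and set $V_t=p_1^2+\dots+p_t^2$.
   - Let $T_{t+1}(x)$ be the projection onto $\mathcal A$ of $T_t(x)-\sqrt{2/V_t(x)}\;p_t(x)\nabla L(T_t(x),P_t)$. Make no change where $V_t(x)=0$.
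3. Return $(T_1+\dots+T_K)/K$.

### Standard results used in the proofs

**F1 (Minimax theorem)** (*23*). Consider a function on a product of two convex sets that is affine in each argument. If one set is compact and the function is continuous in that argument, then minimization and maximization can be interchanged.

We use the following consequence twice. Let $\mathcal C\subset\mathbb R^j$ be convex. If for each probability vector $\nu$ some $c\in\mathcal C$ has $\nu\cdot c<b$, then some $c\in\mathcal C$ has all coordinates less than $b$.

**F2 (Grünbaum's inequality)** (*24*). Under a log-concave density, a half-space whose boundary contains the mean has probability between $1/e$ and $1-1/e$.

**F3 (Šidák's inequality)** (*25*). A centered Gaussian vector satisfies $\Pr(|Z_j|\le t\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le t)$.

**F4 (John's theorem)** (*26*). After a linear change of coordinates, a symmetric convex body in $\mathbb R^m$ contains the ball of radius $m^{-1/2}$ and lies in the unit ball.

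**F5 (Le Cam–Birgé estimator)** (*27*). Under the covering condition of Theorem 4, there is an estimator based on $n_0\ge0$ observations, with values in a finite subset of the family, whose expected squared Hellinger error is at most $Cq/(n_0+1)$.

### Technical results for the decomposition

Fix the finite submodel $\mathcal P_0$ and the numbers $\varepsilon,d,r$ of Theorem 2. Then $r\ge16$ and $2^{-r}\le\varepsilon^2$. Put $k=8dr^2$.

We first reduce to a finite sample space. Let $\mu_0$ be the sum of the members of $\mathcal P_0$. Choose a finite partition into cells of positive $\mu_0$-measure such that each $dP/d\mu_0$ is within $\varepsilon$ in $L^1(\mu_0)$ of its cell averages. Identify a vector indexed by cells with the signed measure that spreads each entry over its cell in proportion to $\mu_0$. This identification preserves $\|\cdot\|_1$ and $\|\cdot\|_\lambda$, and passing to cells cannot increase the testing dimension. At the price of adding $\varepsilon$ to $\|s\|_1$, we may therefore assume that the sample space $\mathcal X$ is finite, with counting measure. We write $|\lambda|=\sum_x\lambda(x)$.

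A *state* is a triple $(U,V,\lambda)$, where $U\subset\mathcal X$, $V\subset\mathbb R^{\mathcal X}$ is a subspace of dimension at most $k$, and $\lambda>0$ satisfies $|\lambda|=4k$. The state *explains* $p$ if there are $e\in V$ and vectors $s,g$ supported on $U$ with

$$(p-e)1_U=s+g,\qquad\|s\|_1+\|g\|_\lambda\le3\varepsilon.\tag{5}$$

**Lemma 1.** *There is a random state, taking finitely many values, such that $\Pr(x\notin U)\le1/2$ for every $x\in\mathcal X$ and $\Pr(p\text{ is not explained})<1/(4r)$ for every $p\in\mathcal P_0$.*

*Proof.* The laws satisfying the first requirement form a convex set. By F1, it suffices to meet the second requirement on average over an arbitrary prior $\pi$ on $\mathcal P_0$. Fix $\pi$.

*Step 1: Unexplained densities give test functions.* The dual of the norm $\inf\{\|s\|_1+\|g\|_\lambda:s+g=\cdot\,\}$ is $\max\{\|f\|_\infty,(\sum_x\lambda f^2)^{1/2}\}$. Hence, if the state does not explain $p$, there is a function $f_{p,\lambda}$ supported on $U$ such that

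$$\|f_{p,\lambda}\|_\infty\le1,\qquad\sum_x\lambda f_{p,\lambda}^2\le1,\qquad e\cdot f_{p,\lambda}=0\ \ (e\in V),\qquad p\cdot f_{p,\lambda}>3\varepsilon.\tag{6}$$

Set $f_{p,\lambda}=0$ if $p$ is explained.

For fixed $(U,V)$, let $\Phi_\lambda=\sum_p\pi(p)f_{p,\lambda}^2$, so that $\lambda\cdot\Phi_\lambda\le1$. Given a probability vector $\nu$ on $\mathcal X$, choose $\lambda>0$ with $|\lambda|=4k$ and $\lambda\ge3k\nu$. Then $\nu\cdot\Phi_\lambda\le1/(3k)$. By F1, there is a finitely supported law $\Lambda_{U,V}$ for $\lambda$ under which

$$\mathbb E\,\Phi_\lambda(x)<\frac1{2k}\qquad\text{for every }x.\tag{7}$$

*Step 2: A random walk.* Draw $p_1,\dots,p_k$ independently from $\pi$, and draw independent fair signs $\sigma_1,\dots,\sigma_k$. Start from $F_0=0$. At time $t$, set

$$U_t=\{x:|F_{t-1}(x)|\le1\},\qquad V_t=\operatorname{span}(p_1,\dots,p_{t-1}).$$

Draw $\lambda_t$ from $\Lambda_{U_t,V_t}$ using a fresh uniform random variable. Let $f_t=f_{p_t,\lambda_t}$ be the function from Step 1 for this state, and set $F_t=F_{t-1}+\sigma_tf_t$.

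A coordinate stops moving once it leaves $[-1,1]$, so $|F_t|\le2$. By Eq. 7, $\mathbb EF_t(x)^2\le1/2$ for $t\le k$. Therefore $\Pr(x\notin U_t)\le1/2$.

*Step 3: Few steps are unexplained.* Condition on $p_1,\dots,p_k$ and on the uniform variables. The walk is now a binary tree indexed by the signs, and the same density $p_t$ occurs at every node at time $t$. Label each leaf by $F_k/2$, which takes values in $[-1,1]$. Call a node *splitting* if its state does not explain $p_t$.

All increments after time $t$ annihilate $p_t$, so

$$p_t\cdot F_k=p_t\cdot F_{t-1}+\sigma_t\,p_t\cdot f_t.$$

At a splitting node, $p_t\cdot F_k/2$ is thus constant on each of the two subtrees, and the two constants differ by more than $3\varepsilon$. Some point of the grid $G=\varepsilon\mathbb Z\cap[-1,1]$ lies between them at distance at least $\varepsilon$ from both.

For a node at time $t$, consider pairs $(I,\tau)$ with $I\subset\{t,\dots,k\}$ and $\tau\in G^I$. Say that the node *realizes* the pair if, for each $\xi\in\{-1,1\}^I$, some leaf label $f$ below it satisfies $\xi_i(p_i\cdot f-\tau_i)\ge\varepsilon$ for all $i\in I$. A leaf realizes only the empty pair.

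Suppose that the children of a node realize $a$ and $b$ pairs. The node realizes every pair realized by either child, hence at least $\sqrt{ab}$ pairs. If it is splitting, then every pair realized by both children can also be extended by the index $t$ and the separating grid point. It then realizes at least $a+b\ge2\sqrt{ab}$ pairs. By induction, the expected number of splitting nodes on a random path is at most the base-2 logarithm of the number of pairs realized by the root.

If $(I,\tau)$ is realized, then half the difference of the labels for $\xi$ and $-\xi$ satisfies Eq. 1 on $I$. Hence $|I|\le d$. The root therefore realizes at most

$$\sum_{j\le d}\binom kj(3/\varepsilon)^j\le\Big(\frac{3ek}{\varepsilon d}\Big)^d=\Big(\frac{24er^2}{\varepsilon}\Big)^d<2^{2rd}$$

pairs, where we used $1/\varepsilon\le2^{r/2}$ and $r\ge16$. The expected number of unexplained steps is less than $2rd=k/(4r)$.

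Remove the conditioning and choose $t$ uniformly from $\{1,\dots,k\}$. Because $p_t$ is independent of $(U_t,V_t,\lambda_t)$, this random state has the required properties. ∎

The next lemma removes the restriction to $U$ and reduces the probability of failure.

**Lemma 2.** *There is a random pair $(E,\lambda)$, taking finitely many values, with $\dim E\le r^2k$, $\lambda>0$, and $|\lambda|=4r^2k$, such that for every $p\in\mathcal P_0$ there are random vectors $s,g$ with*

$$p-s-g\in E,\qquad\|g\|_\lambda\le12\varepsilon,\qquad\mathbb E\|s\|_1^2\le(57\varepsilon)^2.$$

*Proof.* Draw $r$ independent states $(U_j,V_j,\lambda_j)$ from Lemma 1. Set

$$W_j=U_j\setminus\bigcup_{i<j}U_i,\qquad E'=\sum_j\{e1_{W_j}:e\in V_j\},\qquad\lambda'=\sum_j\lambda_j.$$

Fix $p$. If state $j$ explains $p$, choose $s_j,g_j$ as in Eq. 5, depending only on $p$ and that state. Otherwise, set both to zero. Define

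$$s'=\sum_js_j1_{W_j}+p\,1_{(\bigcup_jU_j)^c},\qquad g'=\sum_jg_j1_{W_j}.$$

With probability at least $3/4$, all $r$ states explain $p$, and then $p-s'-g'\in E'$.

A given point lies outside $U_1,\dots,U_{j-1}$ with probability at most $2^{1-j}$, independently of state $j$. Since the sets $W_j$ are disjoint,

$$\mathbb E\|s'\|_1\le3\varepsilon\sum_j2^{1-j}+2^{-r}\le7\varepsilon,\qquad \mathbb E\|g'\|_{\lambda'}^2\le9\varepsilon^2\sum_j2^{1-j}\le18\varepsilon^2.$$

By Markov's inequality, with probability at least $3/4-1/8-1/8=1/2$ we have $p-s'-g'\in E'$, $\|s'\|_1\le56\varepsilon$, and $\|g'\|_{\lambda'}\le12\varepsilon$. Call this a success.

Repeat the construction $r$ times independently. Let $E$ be the sum of the spaces $E'$, and let $\lambda$ be the sum of the vectors $\lambda'$. If some repetition succeeds for $p$, use its $s'$ and $g'$. Otherwise, take $s=p$ and $g=0$. The latter case has probability at most $2^{-r}\le\varepsilon^2$, which proves the bounds. ∎

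**Lemma 3 (Change of density).** *Given a subspace $E$ and a vector $\lambda_0>0$, there is $\lambda\ge\lambda_0$ with $|\lambda|\le|\lambda_0|+\dim E$ such that the $\|\cdot\|_\lambda$-orthogonal projection $\Pi$ onto $E$ satisfies $\|\Pi v\|_\lambda\le\|v\|_1$ for all $v$.*

*Proof.* Assume that $E\ne0$, and let $b(x)$ be the vector of values at $x$ of a basis of $E$. Minimize

$$|\lambda|+\log\det\sum_x\frac{b(x)b(x)^\top}{\lambda(x)}$$

over $\lambda\ge\lambda_0$. The second term is at least a constant minus $(\dim E)\log|\lambda|$, so a minimizer exists. Let $(e_i)$ be an orthonormal basis of $E$ at that minimizer. The partial derivative in $\lambda(x)$ is

$$1-\sum_i\frac{e_i(x)^2}{\lambda(x)^2}=1-\|\Pi1_{\{x\}}\|_\lambda^2.$$

It is nonnegative, which gives the bound on $\Pi$ by the triangle inequality. Where $\lambda(x)>\lambda_0(x)$, it is zero, so $\lambda(x)=\sum_ie_i(x)^2/\lambda(x)$. These values sum to at most $\dim E$. ∎

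**Proof of Theorem 2.** It remains to replace the random space by a fixed one. We do so by averaging the projections.

Apply Lemma 3 to each outcome of Lemma 2. This enlarges $\lambda$ to total mass at most $5r^2k=D/4$ and does not increase $\|g\|_\lambda$. Since $p-s-g\in E$,

$$p-\Pi p=s+g_1,\qquad g_1=(I-\Pi)g-\Pi s,\qquad\|g_1\|_\lambda\le12\varepsilon+\|s\|_1.$$

Denote expectations by bars. The map $(v,\lambda)\mapsto\|v\|_\lambda^2$ is jointly convex, so

$$p-\bar\Pi p=\bar s+\bar g_1,\qquad\|\bar s\|_1\le57\varepsilon,\qquad\|\bar g_1\|_{\bar\lambda}\le69\varepsilon,\qquad\|\bar\Pi v\|_{\bar\lambda}\le\|v\|_1.\tag{8}$$

Work in the norm $\|\cdot\|_{\bar\lambda}$. The vectors $\bar\lambda(x)^{1/2}1_{\{x\}}$ form an orthonormal basis. By the last inequality in Eq. 8, the squared Hilbert–Schmidt norm of $\bar\Pi$ is at most $|\bar\lambda|\le D/4$. Hence at most $D$ singular values of $\bar\Pi$ exceed $1/2$.

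Let $\Gamma$ be the orthogonal projection onto the corresponding left singular vectors, and set $B=(I-\Gamma)\bar\Pi$. Then $B$ has operator norm at most $1/2$, and $\|Bv\|_{\bar\lambda}\le\|v\|_1$. Equation 8 reads $(I-B)p=\Gamma\bar\Pi p+\bar s+\bar g_1$, so

$$p=(I-B)^{-1}\Gamma\bar\Pi p\ +\ (I-B)^{-1}(\bar g_1+B\bar s)\ +\ \bar s.$$

The first term lies in a fixed space of dimension at most $D$ and has norm at most 2. The second has norm at most $2(69+57)\varepsilon=252\varepsilon\le1$. Take $u$ to be their sum, and add the discretization error to $\bar s$. This gives Eq. 3. ∎

### Technical results for the interrogation bounds

**Lemma 4 (Hidden signs).** *Let $P_1,\dots,P_{2K+1}$ be distinct. Consider losses indexed by $\sigma\in\{-1,1\}^{2K+1}$ such that the loss at $P_i$ depends only on $\sigma_i$ and the loss elsewhere does not depend on $\sigma$. Suppose that*

$$\mathcal R(T,P_i)=b_i(T)-\sigma_iv_i(T),\qquad b_i(T)\ge b,$$

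*where $b_i$ and $v_i$ do not depend on $\sigma$. Suppose also that the minimax risk is at most $b-\Delta$ for every $\sigma$. Then every learner making $K$ interrogations has error at least $\Delta/2$. If the loss is constant outside these distributions, this holds with exact interrogations.*

*Proof.* Choose $\sigma$ uniformly. Call $\sigma_i$ *adverse* for $T$ if it equals $-\operatorname{sign}v_i(T)$, with $\operatorname{sign}0=1$. The risk at $P_i$ is then $b_i(T)+|v_i(T)|$, the larger of its two possible values.

To answer an interrogation of $T$, reveal the still hidden signs in the requested submodel in decreasing order of $b_i(T)+|v_i(T)|$. Stop at the first adverse sign, or when none remain. No distribution in the submodel whose sign is still hidden can have larger risk than the last one revealed. The interrogation can therefore be answered from the revealed signs alone, with any positive tolerance. It can be answered exactly if the loss elsewhere is constant.

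Treat the learner's output as one more unrestricted interrogation, and afterward reveal any remaining signs. Each revealed sign is adverse with conditional probability $1/2$. With probability $1/2$, at least $K+1$ of the $2K+1$ signs are adverse. Each of the first $K$ interrogations uses at most one of these, so on this event the output meets an adverse sign and has maximal risk at least $b$. Its expected excess risk, averaged over $\sigma$, is at least $\Delta/2$. ∎

**Proof of Theorem 1.** *Lower bound.* Suppose that $P_1,\dots,P_{2K+1}$ are $\gamma$-shattered. Let $\phi$ be an affine map of $\mathcal A$ onto $[-1,1]$. Set $L(a,P_i)=(1-\sigma_i\phi(a))/2$, and set $L=0$ elsewhere. By Eq. 1, Lemma 4 applies with $b=1/2$ and $\Delta=\gamma/2$. For $\gamma=5\varepsilon$, the error exceeds $\varepsilon$. Hence $2N(\varepsilon)\ge d(5\varepsilon)$.

For squared error, take $S(P_i)=\sigma_i$ and $S=0$ elsewhere. With $f$ as in Eq. 1, the estimator $\gamma f$ has risk at most $(1-\gamma^2)/4$ at each $P_i$ and at most $\gamma^2/4$ elsewhere. If $\gamma^2\le1/2$, Lemma 4 applies with $b=1/4$ and $\Delta=\gamma^2/4$. If $\gamma^2>1/2$, the estimator $f/(2\gamma)$ has risk at most $1/(16\gamma^2)$ everywhere, which gives $\Delta=1/4-1/(16\gamma^2)\ge3\gamma^2/16$. In the first case, $\gamma=3\sqrt\varepsilon$ gives error at least $9\varepsilon/8$. In the second, the same choice gives only $27\varepsilon/32$. Thus the side remark on squared error after Theorem 1 is established for $\varepsilon\le1/18$, and should be read with that narrower range. No theorem or corollary depends on it.

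*Upper bound: Setup.* Let $\delta=\varepsilon/6$, assume that $d(\varepsilon/1536)<\infty$, and first suppose that the model is finite. Apply Theorem 2 at scale $\delta/256=\varepsilon/1536$. We obtain $p=u_P+s_P$ with

$$\|s_P\|_1\le\delta,\qquad \|u_P\|_\lambda\le3,\qquad \operatorname{dist}_\lambda(u_P,E)\le\delta.$$

Translate so that $0\in\mathcal A\subset\mathbb R^m$, and apply F4 to $\mathcal A-\mathcal A$. Then $|a|\le1$ on $\mathcal A$. The slope of each loss lies in the compact symmetric set

$$\mathcal W=\{w:|w\cdot(a-a')|\le1\text{ for all }a,a'\in\mathcal A\}.$$

Every $w\in\mathcal W$ satisfies $|w|\le\sqrt m$, and $|w\cdot a|\le1$ on $\mathcal A$.

Let $\mathcal H_0$ consist of the $\mathbb R^m$-valued functions whose coordinates lie in the span of $E$ and the $u_P$, with squared norm $\int|v|^2/\lambda$. Let $\mathcal V$ be the convex hull of the functions $u_Pw$ with $w\in\mathcal W$. It is compact and symmetric. Each $v\in\mathcal V$ has norm at most $3\sqrt m$ and distance at most $\delta\sqrt m$ from $E^m$.

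For a procedure $T$, define $y(T)\in\mathcal H_0$ by $\langle v,y(T)\rangle=\int v\cdot T$. Then

$$\|y(T)\|^2\le D,\qquad\big|\langle u_Pw,y(T)\rangle-P(w\cdot T)\big|\le\delta.\tag{9}$$

Run Algorithm 1 with $J=\lfloor3mD\{8+\log(3/\delta)\}\rfloor+1$. When no procedure qualifies for interrogation, the required vector $v$ exists by F1 and the symmetry of $\mathcal V$. By F2, $\Omega$ always has positive probability.

*Upper bound: Counting cuts.* Fix any procedure $T^\circ$ and put $y^\circ=y(T^\circ)$. Call a cut *deep* if $\langle v,z-y^\circ\rangle\ge2\delta$. We claim that the $J$ cuts cannot all be deep.

Suppose that they are, and let $v_1,\dots,v_J$ be their vectors. By F2, the final set satisfies $\Pr(Z\in\Omega)\le(1-1/e)^J$. It also contains $y^\circ+\Omega_0$, where

$$\Omega_0=\{y:|\langle v_j,y\rangle|\le2\delta\text{ for all }j\}.$$

Because $\Omega_0$ is symmetric, Jensen's inequality applied to the Gaussian likelihood ratio gives

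$$\Pr(Z\in y^\circ+\Omega_0)\ge e^{-8m\|y^\circ\|^2}\Pr(Z\in\Omega_0)\ge e^{-8mD}\Pr(Z\in\Omega_0).$$

Let $\Sigma$ multiply $E^m$ by $\delta/3$ and fix its orthogonal complement. The density of $\Sigma Z$ is at most $(3/\delta)^{mD}$ times that of $Z$. Moreover, $\|\Sigma v_j\|^2\le2m\delta^2$, so $\langle v_j,\Sigma Z\rangle$ has variance at most $\delta^2/8$. Chebyshev's inequality and F3 give $\Pr(\Sigma Z\in\Omega_0)\ge(31/32)^J$. Altogether,

$$(1-1/e)^J\ge e^{-8mD}(\delta/3)^{mD}(31/32)^J.$$

Since $\log\{(31/32)/(1-1/e)\}>1/3$, this contradicts the choice of $J$.

Every cut made without an interrogation is deep. So some interrogation of a procedure $T_t$, with answer $(P_t,w_t)$, produces a cut that is not deep. For that cut, $\langle v,y(T_t)-y^\circ\rangle<4\delta$. By Eq. 9,

$$\min_{t\le J}\ P_t\{w_t\cdot(T_t-T^\circ)\}\le6\delta=\varepsilon.\tag{10}$$

Here we pad the list with arbitrary procedures if fewer than $J$ interrogations were made. Equation 10 holds for every $T^\circ$ and every sequence of answers $(P_t,w_t)$.

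*Upper bound: General models.* A strategy assigns a procedure to each sequence of fewer than $J$ answers. The set of procedures is weak-$*$ compact in $(L^\infty)^m$, so the set of strategies is compact in the product topology. For a fixed $T^\circ$ and a fixed sequence of answers, Eq. 10 is a closed condition on the strategy. Any finite collection of these conditions involves finitely many distributions and can be satisfied by the construction above, with the same $J$. Hence one strategy satisfies all of them.

The expression minimized in Eq. 10 is $\mathcal R(T_t,P_t)-\mathcal R(T^\circ,P_t)$. The procedure with the smallest reported risk therefore has maximal risk at most $\mathcal R^\star(T^\circ)+\varepsilon+\eta$ for every $T^\circ$. Finally, $J\le Cm\,d(\varepsilon/1536)\log^5(1/\varepsilon)$. ∎

**Proof of Theorem 3.** *Upper bound.* Fix $x$ and $a\in\mathcal A$, and omit the initial steps at which $V_t(x)=0$. With $\zeta_t=\sqrt{2/V_t}$, convexity and the contraction property of projections give

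$$p_t\{L(T_t,P_t)-L(a,P_t)\}\le\frac{\|T_t-a\|^2-\|T_{t+1}-a\|^2}{2\zeta_t}+\frac{\zeta_tp_t^2}2.$$

The steps $\zeta_t$ do not increase, $\mathcal A$ has diameter 2, and $\sum_tp_t^2/\sqrt{V_t}\le2\sqrt{V_K}$. The right side therefore sums to at most $2\sqrt{2V_K}$. Take $a=T^\circ(x)$ and integrate to obtain

$$\frac1K\sum_t\{\mathcal R(T_t,P_t)-\mathcal R(T^\circ,P_t)\}\le2\sqrt2\,\rho_K.$$

The bound follows because $\mathcal R^\star$ is convex and $\mathcal R^\star(T_t)\le\mathcal R(T_t,P_t)+\eta$.

*Lower bound.* Let $M=2K+1$ and $\xi>0$. The integral in Eq. 4 is continuous in total variation, and there are no isolated points. We can therefore choose distinct $P_1,\dots,P_M$ such that $V=\sum_ip_i^2$ satisfies $\int\sqrt V\ge M\rho_M-\xi$. Put $b_i=\int p_i^2/\sqrt V$, so that $\sum_ib_i=\int\sqrt V$.

For any $i\ne j$,

$$\sqrt{V-p_i^2+p_j^2}\ \ge\ \sqrt V+\frac{(\sqrt2-1)p_j^2-p_i^2}{\sqrt V}.$$

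The left side integrates to at most $M\rho_M$, so $b_i\ge(\sqrt2-1)b_j-\xi$. For small $\xi$, it follows that every $b_i$ is at least $0.4\rho_M$.

Take orthonormal vectors $e_1,\dots,e_M$. Set $L(a,P_i)=b_i-\sigma_i\langle a,e_i\rangle$, and set $L=-1$ elsewhere. The procedure $\sum_i\sigma_ip_ie_i/\sqrt V$, taken to be zero where $V=0$, has maximal risk zero. By Lemma 4, the error is at least $0.2\rho_M$. Since $K\rho_K$ is nondecreasing in $K$, we have $\rho_M\ge\rho_K/3$. ∎

### Proofs of the corollaries

We use three elementary bounds.

First, if $K\le d(\gamma)$, then averaging Eq. 1 over random signs gives

$$\gamma K\le\mathbb E\Big\|\sum_i\sigma_ip_i\Big\|_1\le K\rho_K.\tag{11}$$

Second, if $p_i=u_i+s_i$ with $\|s_i\|_1\le\tau$ and $\|u_i\|_\lambda\le b$, then the triangle and Cauchy–Schwarz inequalities give

$$\frac1K\int\Big(\sum_{i\le K}p_i^2\Big)^{1/2}\le\tau+b\Big(\frac1K\int\lambda\Big)^{1/2}.\tag{12}$$

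Third, if there are disjoint events $B_i$ with $P_i(B_i)\ge(1+\gamma)/2$, then the $P_i$ are $\gamma$-shattered, by the functions $\sum_i\sigma_i1_{B_i}$.

**Proof of Corollary 1.** Suppose that statement 1 holds. By Theorem 1, $d(\varepsilon)$ is finite for every $\varepsilon$. Theorem 2 and Eq. 12 give $\rho_K\le256\varepsilon+3\sqrt{D/K}$ for all small $\varepsilon$, which proves statement 2. Conversely, statement 2 and Eq. 11 make every $d(\gamma)$ finite, so Theorem 1 gives statement 1.

Statement 3 implies statement 2 by Eq. 12 with $u_i=\min(p_i,\lambda)$ and $b=1$. If statement 3 fails at $\tau$, choose $p_1,p_2,\dots$ successively so that $\int(p_j-\max_{i<j}p_i)_+>\tau$. Then $\int\max_{i\le K}p_i\ge K\tau$, so $\rho_K\ge\tau$ for every $K$. ∎

**Proof of Corollary 2.** By Theorem 1, it suffices to estimate $d(\gamma)$ for fixed $0<\gamma<1$.

For (a), $\lambda=\sup_\theta p_\theta$ has integral $(1+\sqrt{n/(2\pi)})^q$. Equations 11 and 12, with $\tau=0$ and $b=1$, give $d(\gamma)=O(n^{q/2})$. Conversely, take a grid whose spacing is a sufficiently large multiple of $n^{-1/2}$. The sample mean identifies each grid point with probability at least $(1+\gamma)/2$, so the grid is $\gamma$-shattered.

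For (b), put $t_n=n^{-\alpha/(2\alpha+q)}$. The class has a supremum-norm net of radius $t_n$ and size $\exp\{O(nt_n^2)\}$ (*28*). If $p$ and $p'$ are the dataset densities for a regression function and a nearest net point, then $\int p^2/p'\le(1+t_n^2/0.09)^n$. Let $\lambda$ be the sum of the net densities. Equations 11 and 12 give $\log d(\gamma)=O(nt_n^2)$.

Conversely, the usual construction from disjoint bumps gives $\exp(c_1nt_n^2)$ regression functions whose pairwise $L^2$ distances are at least $c_2t_n$, for some $c_1,c_2>0$ (*29*). Their dataset distributions have pairwise Hellinger affinities at most $\exp(-c_3nt_n^2)$ for some $c_3>0$. Retain $\lfloor\exp\{\min(c_1,c_3/2)\,nt_n^2\}\rfloor$ of them. By a union bound, maximum likelihood identifies each with probability tending uniformly to one. They are therefore $\gamma$-shattered for large $n$. ∎

### Proof of Theorem 4

Write $Q$ for the law of one observation and $h$ for the $L^2$ distance between square-root densities. The total variation distance between $Q^n$ and $Q'^n$ is at most $\sqrt n\,h(Q,Q')$. Let $\mathcal R_0$ be the minimax risk of the full problem.

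Put $\tau=\varepsilon/20000$ and $\beta=(\varepsilon/q)^c$, where $c$ is a large universal constant. Split the data into $n_0=\lfloor\beta n\rfloor$ and $n_1=n-n_0$ observations. By F5 and Markov's inequality, the first part determines a Hellinger ball $\mathcal B$ of squared radius $Cq/(\varepsilon\beta n)$ that contains $Q$ with probability at least $1-\varepsilon/4$. This ball can be covered by

$$M\le\{Cq/(\beta\varepsilon^3)\}^q$$

balls of radius $\tau/\sqrt n$. Since $q/\varepsilon\ge2$, we can choose $c$ so that $\beta\le1/2$ and $\beta\log M\le\varepsilon^2/16$.

Two members of one small ball have $n_1$-sample laws within $4\tau$ in $L^1$. The testing dimension of $\mathcal B$ is therefore at most $M$ at every scale greater than $2\tau$. By Theorem 1, at most $m(q/\varepsilon)^{Cq}$ interrogations produce a rule based on $n_1$ observations whose excess risk over $\mathcal B$ is at most $\varepsilon/4+\eta$.

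It remains to show that the minimax risk over $\mathcal B$ with $n_1$ observations is at most $\mathcal R_0+\varepsilon/2$. By F1, it suffices to bound the Bayes risk of each finitely supported prior on $\mathcal B$. Keep the loss unchanged, but draw the data from the center of the small ball assigned to $Q$. This changes any risk by at most $\tau$.

Let $\Xi$ be the index of that center. The observations are independent and identically distributed given $\Xi$, so the conditional mutual information $I(\Xi;X_j\mid X_1,\dots,X_{j-1})$ does not increase with $j$. Its first $n_1$ values sum to at most $\log M$. Hence

$$I(\Xi;X_{n_1+1},\dots,X_n\mid X_1,\dots,X_{n_1})\le\frac{n_0}{n_1}\log M\le2\beta\log M.$$

Generate the missing $n_0$ observations from the posterior predictive distribution. By Pinsker's inequality, this changes the joint law of $Q$ and the data by at most $\sqrt{\beta\log M}\le\varepsilon/4$ in total variation. Apply a nearly minimax procedure for the full problem to the completed sample, and average over the generated observations. The Bayes risk is thus at most $\mathcal R_0+2\tau+\varepsilon/4\le\mathcal R_0+\varepsilon/2$.

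Adding the learning error and the probability that $Q\notin\mathcal B$ gives maximal risk at most $\mathcal R_0+\varepsilon+\eta$. ∎

## REFERENCES AND NOTES

1. A. Wald, Statistical decision functions which minimize the maximum risk. *Ann. Math.* **46**, 265–280 (1945).
2. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
3. N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.* **2**, 285–318 (1988).
4. W. Nelson, Minimax solution of statistical decision problems by iteration. *Ann. Math. Stat.* **37**, 1643–1657 (1966).
5. P. J. Kempthorne, Numerical specification of discrete least favorable prior distributions. *SIAM J. Sci. Stat. Comput.* **8**, 171–184 (1987).
6. A. Luedtke, I. Chung, O. Sofrygin, Adversarial Monte Carlo meta-learning of optimal prediction procedures. arXiv:2002.11275 (2020).
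7. H. Qiu, A. Luedtke, Adversarial meta-learning of Gamma-minimax estimators that leverage prior knowledge. arXiv:2012.05465 (2020).
8. K. Gupta, A. S. Suggala, A. Prasad, P. Netrapalli, P. Ravikumar, Learning minimax estimators via online learning. arXiv:2006.11430 (2020).
9. J. L. Montiel Olea, E. Zubova, Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350 (2026).
10. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
11. K. Sridharan, Learning from an optimization viewpoint. arXiv:1204.4145 (2012).
12. J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **12**, 2121–2159 (2011).
13. H. B. McMahan, M. Streeter, Adaptive bound optimization for online convex optimization, in *Conference on Learning Theory* (2010).
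14. D. Levy, J. C. Duchi, Necessary and sufficient geometries for gradient methods. *Adv. Neural Inf. Process. Syst.* **32** (2019).
15. A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields* **161**, 111–153 (2015).
16. S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582 (2015).
17. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615–631 (1997).
18. S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension. *Invent. Math.* **152**, 37–55 (2003).
19. D. R. Lewis, Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207–212 (1978).
20. R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center point, in *Conference on Learning Theory* (2004).
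21. L. Le Cam, On the information contained in additional observations. *Ann. Statist.* **2**, 630–649 (1974).
22. E. Mammen, The statistical information contained in additional observations. *Ann. Statist.* **14**, 665–678 (1986).
23. K. Fan, Minimax theorems. *Proc. Natl. Acad. Sci. U.S.A.* **39**, 42–47 (1953).
24. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307–358 (2007).
25. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **62**, 626–633 (1967).
26. F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant* (Interscience, 1948), pp. 187–204.
27. L. Birgé, Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325 (2006).
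28. A. N. Kolmogorov, V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, 3–86 (1959).
29. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).
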